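\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Om}{\Omega_{\rm m}}

\begin{document}
\begin{frontmatter}

\title{A Gain--Bandwidth Limit for Linear Observers of Gyro Bias and Attitude, and a Global Observer That Attains It Asymptotically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast an observer for gyro bias can converge if, like the observer of Chang and Lee, it is linear in its own state. Suppose that the attitude is measured exactly, that $B$ bounds both the bias and the angular velocity, and that $L$ bounds a Euclidean operator norm of the observer's system matrix at zero gyro reading. We prove that the best worst-case time constant, over linear observers of all dimensions, lies between $B/L^2-20/L$ and $B/L^2+6/L$. The upper bound comes from a new 18-dimensional observer that is continuous and globally exponentially convergent for every constant bias and every motion. The worst-case time constant of the Chang--Lee observer is at least $B^2/L^3$. We also show that, along steady spins with zero gyro reading, the rate of every globally convergent linear observer obeys a Bode-type integral bound and an inverse-square bound.
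\end{abstract}

\begin{keyword}
Gyro bias, observer, convergence rate, fundamental limitation, rigid body
\end{keyword}

\end{frontmatter}

\section{INTRODUCTION}

The gains of an attitude observer are often kept low because its vector sensors are disturbed, while the bias of an inexpensive gyro can be large. One would like to know how quickly the bias can be found in this situation. The attitude $R\in\SO$, the body angular velocity $\Omega$, the bias $b$ and the gyro reading $\Om$ satisfy
\begin{equation}\label{plant}
\dot R=R\hat\Omega,\qquad \Om=\Omega+b,\qquad \dot b=0,
\end{equation}
and the vector measurements are collected in a matrix $A=FR$ with $F$ invertible. \cite{ChLe18} embed $\SO$ in $\mathbb R^{3\times3}$ and prove that, for bounded $\Omega$, the observer
\begin{subequations}\label{CL}
\begin{align}
\dot{\bar A}&=\bar A\hat\Omega_{\rm m}-A\hat{\bar b}+k_P(A-\bar A),\\
\dot{\bar b}&=k_I\Skew(A^T\bar A)^\vee
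\end{align}
\end{subequations}
converges globally and exponentially for all $k_P,k_I>0$. The embedding makes \eqref{CL} linear in the state $(\bar A,\bar b)$, and it avoids the topological obstruction to global stability on $\SO$. However, the rate in their proof deteriorates as a common bound $B$ on $\|\Omega\|$ and $\|b\|$ grows.

In this paper we ask whether this deterioration is necessary. What is the best rate that any observer linear in its state can guarantee with a given gain? For a position measured in $\mathbb R^3$ with a biased velocity sensor, a rate independent of $B$ is easy to obtain. On $\SO$ it is impossible, because a steady spin returns to its starting point.

Many observers for \eqref{plant} are available. The filters of \cite{Ma08} evolve on $\SO$ and converge almost globally, and the hybrid observer of \cite{BeAbTa17} converges globally. Among designs in Euclidean space, the bias observer of \cite{BaSiOl12} is linear in its state, as are the extensions of \eqref{CL} to matrix groups by \cite{Ch19}. The observer of \cite{MaSa17a}, the globally exponentially convergent observer of \cite{MaSa17b}, and that of \cite{EsTa22} are nonlinear. Each of these papers analyzes particular observers. Worst-case rates have been studied for a related family of adaptive flows by \cite{ChMaPr20}, and the pull-in time of a phase-locked loop is classically quadratic in the frequency offset \citep{Ga05}. We know of no earlier bound on the rate that covers all linear observers for \eqref{plant}.

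We measure the gain by a bound $L$ on the norm of the observer's system matrix at $\Om=0$. Our main result is that the best rate $a^*$ that linear observers can guarantee for $\|\Omega\|,\|b\|\le B$ satisfies
\begin{equation}\label{main}
\frac{B}{L^2}-\frac{20}{L}\le\frac1{a^*(L,B)}\le\frac{B}{L^2}+\frac{6}{L}.
\end{equation}
Thus $a^*B/L^2\to1$ as $B/L\to\infty$. The observer \eqref{CL} guarantees at most the rate $L^3/B^2$, so it misses the limit by a factor of at least order $B/L$. To reach the limit, we let the bias estimate be a full $3\times3$ matrix and let its symmetric part leak away at a rate matched to $B$. A matrix-valued bias estimate without leakage appears in \citet[Remark II.6]{Ch19}, and leakage is a standard device in adaptive control \citep{IoKo84}, where its purpose is robustness. Here it provides the speed.

The converse is proved by treating the spin rate as a complex variable, in the spirit of \cite{Bo45} and of the subharmonicity method of \cite{He83}. We first present the new observer, then prove the limit, and finally study how the rate of one fixed observer can vary with the bias.

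\section{MAIN RESULTS}

The notation and the facts from complex analysis that we use are collected in the Appendix. We work with \eqref{plant} under two assumptions.

\begin{assumption}\label{as:A}
The signal $A=FR$ is available, where $F\in\mathbb R^{3\times3}$ is constant and invertible.
\end{assumption}

\begin{assumption}\label{as:b}
The signal $\Om=\Omega+b$ is available, where $\Omega(t)$ is continuous and $b$ is an unknown constant.
\end{assumption}

A \emph{linear observer} is a system
\begin{subequations}\label{lin}
\begin{align}
\dot z&=M(A,\Om)z+g(A,\Om),\qquad z\in\mathbb R^N,\\
\bar b&=H(A,\Om)z+h(A,\Om),
\end{align}
\end{subequations}
where $N$ is arbitrary and $M,g,H,h$ are arbitrary continuous functions. It has \emph{gain at most $L$}, where $L>0$, if for the norm of some inner product on $\mathbb R^N$,
\[
\|M(FR,0)z\|\le L\|z\|\quad\text{for all }R\in\SO,\ z\in\mathbb R^N.
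\]
No bound is imposed on $g$, $H$ or $h$. The observer has \emph{rate $a>0$ on the range $B>0$} if $\|b-\bar b(t)\|=O(e^{-at})$ for all initial conditions whenever $\|b\|\le B$ and $\sup_t\|\Omega(t)\|\le B$. We denote by $a^*(L,B)$ the supremum of these rates over all linear observers of gain at most $L$.

Consider the following linear observer, with state $(\bar A,\bar X)\in\mathbb R^{3\times3}\times\mathbb R^{3\times3}$:
\begin{subequations}\label{new}
\begin{align}
\dot{\bar A}&=A\hat\Omega_{\rm m}A^{-1}\bar A-A\bar X+k_P(A-\bar A),\label{new:a}\\
\dot{\bar X}&=k_I(A^{-1}\bar A-I)-k_S\Sym(\bar X),\\
\bar b&=\Skew(\bar X)^\vee.
\end{align}
\end{subequations}
The attitude estimate is $F^{-1}\bar A$. The conjugation of the gyro reading in \eqref{new:a} is borrowed from the direct complementary filter of \cite{Ma08}.

\begin{theorem}\label{th:observer}
Suppose that Assumptions \ref{as:A} and \ref{as:b} hold and that $k_P,k_I,k_S>0$. Let $E_R=R-F^{-1}\bar A$ and $Z=\hat b-\bar X$.

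1. For every $b$ there are $a>0$ and $C>0$, independent of the motion and of the initial conditions, such that
\begin{equation}\label{ges}
\|E_R(t)\|+\|Z(t)\|\le C(\|E_R(0)\|+\|Z(0)\|)e^{-at}
\end{equation}
for all $t\ge0$.

2. Let $a>0$ and $B>0$ be given. If
\begin{equation}\label{tuning}
k_S=2a,\qquad k_P\ge3a,\qquad k_I\ge a(B+2k_P),
\end{equation}
then \eqref{ges} holds with this $a$ and a single $C$ for all $\|b\|\le B$.

3. The observer has gain at most $\sqrt{k_I}+\max\{k_P,k_S\}$.
\end{theorem}

\begin{pf}
Put $W=I-A^{-1}\bar A=R^TE_R$, so that $\|W\|=\|E_R\|$. Since $\frac{d}{dt}A^{-1}=-\hat\Omega A^{-1}$, the errors obey the time-invariant system
\begin{equation}\label{err}
\dot W=\hat bW-k_PW-Z,\qquad \dot Z=k_IW-k_S\Sym(Z).
\end{equation}
The function $V=k_I\|W\|^2+\|Z\|^2$ satisfies
\[
\dot V=-2k_Ik_P\|W\|^2-2k_S\|\Sym(Z)\|^2,
\]
and $W\equiv0$ forces $Z\equiv0$. By LaSalle's principle, \eqref{err} is asymptotically, hence exponentially, stable. This proves statement~1.

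For statement 2, write an eigenvalue of \eqref{err} as $s-a$, and put $c=k_P-a\ge2a$. The eigenvalue equations are
\begin{equation}\label{eig}
((s+c)I-\hat b)W=-Z,\qquad sZ=k_IW-aZ^T.
\end{equation}
We must show that $\re s<0$ for $\|b\|\le B$; compactness of this ball then gives a uniform $C$. At $b=0$, splitting $Z$ into its symmetric and skew parts gives $(s\pm a)(s+c)+k_I=0$. Both quadratics have positive coefficients, so $\re s<0$. By continuity of the eigenvalues, it remains to exclude $s=i\omega$ with $\omega$ real, for $0<\nu:=\|b\|\le B$.

Suppose that such an eigenvalue exists. Then $Z\ne0$. Take a basis $v_{-1},v_0,v_1$ of $\mathbb C^3$ with $\hat bv_j=ij\nu v_j$, and write $Z=\sum z_{jl}v_jv_l^T$. Eliminating $W$ from \eqref{eig} gives
\[
\gamma_jz_{jl}=-az_{lj},\quad \gamma_j=i\omega+\frac{k_I}{c+i\mu_j},\quad \mu_j=\omega-j\nu.
\]
Since $\re\gamma_j>0$, each $z_{jj}$ vanishes. Hence $\gamma_j\gamma_l=a^2$ for some $j\ne l$, that is,
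\begin{multline*}
(k_I-\omega\mu_j+ic\omega)(k_I-\omega\mu_l+ic\omega)\\
=a^2(c+i\mu_j)(c+i\mu_l).
\end{multline*}
With $\sigma=k_I/(\omega^2+a^2)$, the imaginary and real parts of this equation read
\[
\mu_j+\mu_l=2\sigma\omega,\qquad \mu_j\mu_l=c^2+\sigma^2(\omega^2-a^2).
\]
Therefore
\[
2(\sigma-1)\omega=-(j+l)\nu,\qquad (j-l)^2\nu^2=4(a^2\sigma^2-c^2),
\]
and in particular $\sigma\ge c/a\ge2$.

If $j+l=0$, then $\omega=0$ and $k_I=a^2\sigma=a\sqrt{\nu^2+c^2}$, which contradicts \eqref{tuning}. Otherwise $|j+l|=|j-l|=1$, and $\sigma(\sigma-2)<(\sigma-1)^2$ gives
\[
\sigma\omega^2=\frac{\sigma(a^2\sigma^2-c^2)}{(\sigma-1)^2}\le\frac{a^2\sigma(\sigma^2-4)}{(\sigma-1)^2}<a^2(\sigma+2).
\]
Thus
\[
k_I<2a^2(\sigma+1)=a\bigl(\sqrt{\nu^2+4c^2}+2a\bigr)\le a(\nu+2k_P),
\]
which again contradicts \eqref{tuning}.

For statement 3, use the coordinates $(Y,\bar X)$ with $Y=\sqrt{k_I}F^{-1}\bar A$. The matrix $M(FR,0)$ sends $(Y,\bar X)$ to
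\[
\sqrt{k_I}\,(-R\bar X,R^TY)-(k_PY,k_S\Sym(\bar X)),
\]
and the first term is $\sqrt{k_I}$ times an isometry.
\end{pf}

\begin{remark}
The following heuristic, which no proof uses, explains the leak. When $\nu=\|b\|$ is large, \eqref{err} gives $W\approx Z/(i\nu)$ in the plane orthogonal to $b$, so $\dot Z\approx-i(k_I/\nu)Z-k_S\Sym(Z)$. The first term turns skew error into symmetric error and back at the frequency $k_I/\nu$. The projection in \eqref{CL} discards this term, and $k_S=0$ leaves it undamped. In either case only a decay of order $\nu^{-2}$ remains. The choice $k_S\approx2k_I/B$ damps the oscillation critically at $\nu=B$.
\end{remark}

We now turn to the converse. Fix a linear observer, any one initial state $z(0)$, an attitude $R_0$ and a unit vector $n$. For $\nu\in\mathbb R$, the \emph{spin $\nu$} is the trajectory
\[
b=\nu n,\quad \Omega=-\nu n,\quad \Om=0,\quad R(t)=R_0e^{-\nu t\hat n}.
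\]
The decay exponent of the bias error along it is
\[
\chi(\nu)=-\limsup_{t\to\infty}\frac1t\log\|b-\bar b(t)\|.
\]
From here on $\epsilon=1/\nu$, and both numbers may be complex.

The Floquet exponents of the observer will form a curve of the following kind. Let $q(w,\epsilon)$ be a monic polynomial of degree $d$ in $w$ whose coefficients are entire in $\epsilon$. Suppose that for every $\epsilon\ne0$ its roots can be written as $e^{2\pi\epsilon s_1},\dots,e^{2\pi\epsilon s_d}$ with all $|s_j|\le L$. Then
\[
G(s,\epsilon)=\frac{q(e^{2\pi\epsilon s},\epsilon)}{(2\pi\epsilon)^d}
=\prod_{j=1}^d\frac{e^{2\pi\epsilon s}-e^{2\pi\epsilon s_j}}{2\pi\epsilon}
\]
equals $\prod_j(s-s_j)+O(\epsilon)$ as $\epsilon\to0$, locally uniformly in $s$. So $G$ extends holomorphically to $\mathbb C^2$, and $G(\cdot,0)$ is a monic polynomial of degree $d$ with zeros in $|s|\le L$. We call $\mathcal C=\{G=0\}$ an \emph{$L$-curve}. Over $\epsilon\ne0$, it consists of the points $s=s_j+ik\nu$ with $k\in\mathbb Z$. If $d\ge1$, we put, for real $\nu\neq0$,
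\[
\alpha(\nu)=-\max\{\re s:(s,1/\nu)\in\mathcal C\}.
\]
This function is continuous, and $|\alpha|\le L$.

\begin{lemma}\label{lem:curve}
Suppose that the observer has gain at most $L$, and that for some $B>0$ we have $\bar b(t)\to b$ along all spins with $|\nu|\le B$. Then there is an $L$-curve $\mathcal C$ such that

1. $(0,0)\in\mathcal C$;

2. $\chi(\nu)\le\alpha(\nu)$ for all real $\nu$ outside a bounded countable set.
\end{lemma}

\begin{pf}
In the variable $\theta=\nu t$, the observer reads
\[
dz/d\theta=\epsilon\,(M(\theta)z+g(\theta)),
\]
where $M$ and $g$ are $2\pi$-periodic and do not depend on $\nu$. Its period map $z\mapsto P(\epsilon)z+\gamma(\epsilon)$ is entire in $\epsilon$. The matrix $P$ is invertible, $\gamma(0)=0$, and $P=I+2\pi\epsilon M_0+O(\epsilon^2)$, where $M_0$ is the mean of $M$. Let $y_j$ be the value of $n^T\bar b$ at $\theta=2\pi j$, for $j\in\mathbb Z$. Then $y_0$ does not depend on $\epsilon$, and
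\[
y_{j+1}-y_j=\eta^TP^jm,
\]
where $\eta^T=n^TH(FR_0,0)$ and $m=(P-I)z(0)+\gamma=O(\epsilon)$.

Regard
\[
T(w,\epsilon)=\eta^T(wI-P)^{-1}m
\]
as a rational function of $w$ over the field of meromorphic functions of $\epsilon\in\mathbb C$. Write $T=p/q$ in lowest terms, with $q$ monic. Since $q$ divides $\det(wI-P)$, its roots are eigenvalues of $P$. Its coefficients are therefore locally bounded, and hence entire. A B\'ezout identity for $p$ and $q$ shows that, for $\epsilon$ outside a closed discrete set $\mathcal E\subset\mathbb C$, the roots of $q(\cdot,\epsilon)$ are exactly the poles of $T(\cdot,\epsilon)$.

If $\epsilon\neq0$ and $e^{2\pi\epsilon s}$ is an eigenvalue of $P$, then $\nu\phi'+s\phi=M\phi$ has a nonzero $2\pi$-periodic solution $\phi$. Parseval's identity gives, for its Fourier coefficients,
\[
\sum_k|s+ik\nu|^2\|\phi_k\|^2\le L^2\sum_k\|\phi_k\|^2.
\]
So $|s+ik\nu|\le L$ for some $k$, and $q$ defines an $L$-curve $\mathcal C$.

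For $\epsilon\notin\mathcal E$, partial fractions give
\begin{equation}\label{modes}
y_{j+1}-y_j=\sum_kp_k(j)w_k^j\qquad(j\in\mathbb Z),
\end{equation}
where the $w_k$ are the distinct roots of $q(\cdot,\epsilon)$ and the $p_k$ are nonzero polynomials. If in addition $\epsilon\ge1/B$, then $y_j\to\nu$ as $j\to\infty$. Hence all $|w_k|<1$, and
\[
T(1,\epsilon)=\sum_{j\ge0}(y_{j+1}-y_j)=1/\epsilon-y_0.
\]
By the identity theorem, $\epsilon p(1,\epsilon)=(1-\epsilon y_0)q(1,\epsilon)$ identically in $\epsilon$.

Suppose that $G(0,0)\ne0$. Choose $\rho>0$ such that $G\ne0$ for $|s|,|\epsilon|\le\rho$ and $M_0$ has no eigenvalue of modulus $\rho$. For small nonzero $\epsilon\notin\mathcal E$, the function
\[
s\mapsto T(e^{2\pi\epsilon s},\epsilon)=\eta^T(sI-M_0+O(\epsilon))^{-1}\frac{m}{2\pi\epsilon}
\]
has no pole in $|s|\le\rho$. On $|s|=\rho$ it stays bounded as $\epsilon\to0$, but its value at $s=0$ is $1/\epsilon-y_0$. This violates the maximum principle. Statement 1 follows, and in particular $d\ge1$.

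Finally, let $\epsilon\notin\mathcal E$ be real and nonzero. Write $w_k=e^{2\pi\epsilon s_k}$ and let $t=2\pi j\epsilon\to+\infty$. Since $|w_k^j|=e^{t\re s_k}$, \eqref{modes} gives $\limsup t^{-1}\log|y_{j+1}-y_j|=-\alpha(\nu)$. The left side is at most $-\chi(\nu)$, which proves statement 2.
\end{pf}

The next lemma is the main step. It says that exponents which are stable for all spins up to $B$ cannot move far to the right at infinite spin.

\begin{lemma}\label{lem:key}
Let $\mathcal C$ be a $1$-curve and let $B\ge10$. Suppose that $\re s\le0$ at all points of $\mathcal C$ with $\nu$ real and $0<|\nu|\le B$. If $(a,0)\in\mathcal C$ and $a>0$, then $a\le1/(B-6)$.
\end{lemma}

\begin{pf}
\emph{Step 1.} For complex $\nu$ with $0<|\nu|<B$, put $\tau=(1-|\nu|^2/B^2)^{-1/2}$. We claim that for every $(s,1/\nu)\in\mathcal C$ there is a point $x_*$ with
\begin{equation}\label{line}
x_*\in s+i\nu\mathbb R,\qquad \re x_*\le0,\qquad |x_*|\le\tau.
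\end{equation}
Replacing $q$ by $w^dq(1/w,-\epsilon)/q(0,-\epsilon)$ changes the sign of $\epsilon$ on $\mathcal C$ and preserves the hypotheses. So we may assume that $\re\epsilon\ge0$.

Let $2\pi f(\epsilon)$ be the logarithm of the largest modulus of a root of $q(\cdot,\epsilon)$. By statement 1 of Lemma \ref{lem:prelim}, $f$ is subharmonic. Moreover $f(\epsilon)\le|\epsilon|$ everywhere, and $f\le0$ on $[1/B,\infty)$. The function
\[
u(\epsilon)=\re\sqrt{B^{-2}-\epsilon^2}
\]
is harmonic on $D=\{\re\epsilon>0\}\setminus[1/B,\infty)$, and $f\le u$ on $\partial D$. If $B\epsilon=\sin(\varphi+i\xi)$ with $0\le\varphi\le\pi/2$, then
\[
Bu=\cos\varphi\cosh\xi,\qquad B\im\epsilon=\cos\varphi\sinh\xi,
\]
and $B|\epsilon|\le\cosh\xi$. Hence $u\ge|\im\epsilon|$ always, and $u\le\tau|\im\epsilon|$ when $|\nu|<B$.

We apply statement 2 of Lemma \ref{lem:prelim} twice. In each of the two right quadrants it gives $f-|\im\epsilon|\le1/B$. So $f-u$ is bounded above on $D$, and therefore $f\le u$ there. For $(s,\epsilon)\in\mathcal C$ with $\re\epsilon\ge0$ and $|\nu|<B$, we conclude that
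\[
-|\epsilon|\le\re(\epsilon s)\le\tau|\im\epsilon|,
\]
where the first inequality holds on every $1$-curve. On the half disc $\{\re x\le0,\ |x|\le\tau\}$, the function $\re(\epsilon x)$ takes every value between $-\tau|\epsilon|$ and $\tau|\im\epsilon|$. Its level set through $s$ is the line $s+i\nu\mathbb R$. This proves \eqref{line}.

\emph{Step 2.} Put
\[
r=1+1/B,\quad r_0=(1-5/B^2)^{-1/2},\quad B'=B-3.
\]
Since $B\ge10$, we have $1<r_0<r\le1.1$. Call $s\pm i\nu$ the \emph{neighbors} of $s$. Let $\mathcal V$ be the set of all $(s,\epsilon)\in\mathcal C$ such that $\re s>0$, $|s|\le r$, and either $\epsilon=0$ or some neighbor $x$ satisfies
\begin{equation}\label{nb}
\re x\le\re s,\qquad |x|\ge r.
\end{equation}
We prove three facts about a point of $\mathcal V$ and such a neighbor $x$. Note that $x_*$, whenever Step 1 provides it, lies on the ray from $s$ through $x$, because $\re x_*<\re s$.

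(i) \emph{$|s|\le r_0$.} We may assume that $|s|>1$. Then $\epsilon\ne0$, and there is a point $x_1=s+ik\nu$ with $k\in\mathbb Z\setminus\{0\}$ and $|x_1|\le1$. Thus $|\nu|\le2.1$ and $\tau\le r_0$. If $x_1$ were on the ray from $s$ through $x$, then $x$ would lie in the segment $(s,x_1]$, and we would have $|x|<r$. So $x_1$ is on the opposite ray. Hence $s\in[x_1,x_*]$, and $|s|\le r_0$.

(ii) \emph{If $|x|\le B'$, then $\re x<0$.} Here $|\nu|\le|x|+r\le\min\{2|x|,B-1\}$, so $\tau^2\le B$. Suppose that $\re x\ge0$. Then $x\in[s,x_*]$, and $|s|<|x|$ forces $|x|\le|x_*|\le\tau$. So $y=|x|^2$ lies in $[r^2,B]$ and satisfies
\[
y\,(1-4y/B^2)\le y/\tau^2\le1.
\]
The left side is concave in $y$. It is at least $1+2/B-6/B^2>1$ at $y=r^2$, and it equals $B-4>1$ at $y=B$. This is a contradiction.

(iii) \emph{If $\epsilon=0$ or $|x|>r$, then the point is interior to $\mathcal V$ relative to $\mathcal C$.} By (i), the conditions on $s$ are strict. If $\re x<\re s$ and $|x|>r$, then \eqref{nb} is strict as well. If $\re x=\re s$, then $|x|>7$ by (ii). In that case, and also when $\epsilon=0$, both neighbors have modulus greater than $r$ at all nearby points, and one of them satisfies \eqref{nb}.

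These facts have two consequences. By (i), $|\nu|\ge r-r_0$ on $\mathcal V$, so $\mathcal V\cap\{\re s\ge\delta\}$ is compact for every $\delta>0$. By (ii), and because the other neighbor $2s-x$ has positive real part, neither neighbor lies in the segment $J=[-iB',iB']$.

\emph{Step 3.} For $x\notin J$, including $x=\infty$, let $v(x)$ be the solution of
\[
x=\frac{2B'v}{1-v^2}
\]
with $\re v>0$. The two solutions have the form $v$ and $-1/v$, and they lie on the imaginary axis only when $x\in J$. Hence $v$ is well defined and holomorphic, and $v(\infty)=1$. Define $v_0\in(0,1)$ by $2v_0/(1+v_0^2)=r/B'$. The real part of $x$ has the sign of $1-|v|$, and $|x|\ge2B'|v|/(1+|v|^2)$. Therefore
\begin{equation}\label{arc}
\re x<0\ \text{ and }\ |x|=r\quad\Longrightarrow\quad|v_0v(x)|\ge1.
\end{equation}
With $\psi=\re\arctan$ as in the Appendix, let
\[
\Phi=\psi(s/r)-\psi(v_0v(s+i\nu))-\psi(v_0v(s-i\nu)).
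\]
Near every point of $\mathcal V$, this is the real part of a holomorphic function of $(s,\epsilon)$. That includes the points with $\epsilon=0$, because $1/(s\pm i\nu)=\epsilon/(\epsilon s\pm i)$.

We claim that $\Phi\le0$ on $\mathcal V$. Suppose not. We have $\Phi\le\psi(s/r)$, which by (i) tends to zero uniformly on $\mathcal V$ as $\re s\to0$. So the set $K$ on which $\Phi$ attains its supremum over $\mathcal V$ is nonempty and compact. At a point of $K$ we cannot have $|x|=r$, since (i), (ii) and \eqref{arc} would give $\psi(v_0v(x))\ge\pi/4>\psi(s/r)$ and thus $\Phi<0$. By (iii), every point of $K$ is then a local maximum of $\Phi$ on $\mathcal C$. By statement 4 of Lemma \ref{lem:prelim}, $K$ is open in $\mathcal C$, and by the same statement this is impossible.

At the point $(a,0)\in\mathcal V$, the inequality $\Phi\le0$ reads
\[
\arctan(a/r)\le2\arctan v_0=\arcsin(r/B').
\]
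Hence
\[
a\le\frac{r^2}{\sqrt{B'^2-r^2}}\le\frac{B}{(B-2)(B-4)}\le\frac1{B-6}.
\]
\end{pf}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:A} and \ref{as:b}, for all $L>0$ and $B>0$,
\[
\frac{B}{L^2}-\frac{20}{L}\le\frac1{a^*(L,B)}\le\frac{B}{L^2}+\frac{6}{L}.
\]
\end{theorem}

\begin{pf}
For the second inequality, use \eqref{new} with $a=L^2/(B+6L)$ and
\[
k_S=2a,\qquad k_P=3a,\qquad k_I=a(B+6a).
\]
Then \eqref{tuning} holds. Also $L>3a$ and $(L-3a)^2=aB+9a^2\ge k_I$. By Theorem \ref{th:observer}, the observer has gain at most $L$ and rate $a$ on the range $B$.

The first inequality is trivial if $B\le20L$, so let $B>20L$. Take any linear observer with gain at most $L$ and rate $a$ on the range $B$, and let $\mathcal C$ be the curve of Lemma \ref{lem:curve}. By continuity, $\alpha(\nu)\ge a$ for all $0<|\nu|\le B$. In particular $a\le L$. Put $\ell=L+a\le2L$. The image of $\mathcal C$ under
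\[
(s,\epsilon)\mapsto((s+a)/\ell,\ \ell\epsilon)
\]
is a $1$-curve; the roots of its polynomial at $\ell\epsilon$ are those of $q(\cdot,\epsilon)$ multiplied by $e^{2\pi a\epsilon}$. It contains $(a/\ell,0)$, and it satisfies the hypotheses of Lemma \ref{lem:key} with $B/\ell\ge10$ in place of $B$. Therefore $a(B-6\ell)\le\ell^2$, that is,
\[
aB\le L^2+8aL+7a^2\le L^2+15aL.
\]
Division by $aL^2$ completes the proof.
\end{pf}

\begin{remark}\label{rem:scope}
1. The limit uses only one initial state and the spins with $|\nu|\le B$ about one axis. It therefore also applies to linear observers that are designed for a known $B$ and fail beyond it.

2. With separate bounds $B_\Omega\ge B_b$ on $\|\Omega\|$ and $\|b\|$, including $B_\Omega=\infty$, Theorem \ref{th:main} holds with $B=B_b$. If $B_\Omega<B_b$, its first inequality holds with $B=B_\Omega$ and its second with $B=B_b$.

3. For $\dot x=v_{\rm m}-b$ on $\mathbb R^3$, the linear observer $\dot{\bar x}=v_{\rm m}-\bar b+k_P(x-\bar x)$, $\dot{\bar b}=k_I(\bar x-x)$ has error dynamics independent of $b$ and of the motion. The only property of $\SO$ used for the limit is that it has a periodic one-parameter subgroup.

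4. Nonlinear and hybrid observers, including those whose gains solve a Riccati equation, are not of the form \eqref{lin}, and the limit is not claimed for them.
\end{remark}

The tuning \eqref{tuning} depends on $B$. The next theorem shows that this dependence cannot be removed.

\begin{theorem}\label{th:area}
Suppose that a linear observer has gain at most $L$ and that $\bar b(t)\to b$ along every spin $\nu\in\mathbb R$. Then
\[
\int_{-\infty}^{\infty}\chi(\nu)\,d\nu\le16L^2,
\]
and $\chi(\nu)=O(\nu^{-2})$ as $|\nu|\to\infty$, with a constant that may depend on the observer.
\end{theorem}

\begin{pf}
Let $\mathcal C$ be the curve of Lemma \ref{lem:curve}. Since $\chi\ge0$ and $\alpha$ is continuous, we have $0\le\alpha\le L$. It suffices to prove both assertions for $\alpha$.

Put $\rho=1/(2L)$. For $|\epsilon|<\rho$, the function $G(\cdot,\epsilon)$ has $d$ zeros $s_1,\dots,s_d$ in $|s|\le L$, and any other zero has modulus at least $|\nu|-L>L$. By the argument principle, the $s_j$ are the roots of a monic polynomial with holomorphic coefficients. Hence $u(\epsilon)=\max_j\re s_j$ is continuous and subharmonic. We have $|u|\le L$, $u(0)\ge0$, and $u(x)=-\alpha(1/x)$ for real $x\ne0$.

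Statement 3 of Lemma \ref{lem:prelim} and Fatou's lemma give, as $\epsilon\to0$ through nonreal values,
\[
\limsup\frac{\pi u(\epsilon)}{|\im\epsilon|}\le\frac{4L}{\rho}-\int_{-\rho}^{\rho}\alpha(1/x)\Bigl(\frac1{x^2}-\frac1{\rho^2}\Bigr)dx.
\]
If the right side were negative, $u$ would have negative mean on small circles about $0$, contrary to $u(0)\ge0$. Thus
\[
\int_{|\nu|>2L}\alpha(\nu)\Bigl(1-\frac{4L^2}{\nu^2}\Bigr)d\nu\le8L^2.
\]
The rest of $\int\alpha$ is at most $L\int\min\{1,4L^2/\nu^2\}\,d\nu=8L^2$. This proves the integral bound.

Let $\Sigma(\epsilon)$ be the sum of those $s_j$ that tend to $0$ with $\epsilon$. There is at least one, since $(0,0)\in\mathcal C$. The function $\Sigma$ is holomorphic near $0$, and $\Sigma(0)=0$. For small real $\epsilon$ of either sign, $\re\Sigma(\epsilon)\le-\alpha(1/\epsilon)\le0$. So $\re\Sigma$ has no linear term along the real axis, and $\alpha(1/\epsilon)\le-\re\Sigma(\epsilon)=O(\epsilon^2)$.
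\end{pf}

\begin{corollary}
Let $B_1>L$. If the observer in Theorem \ref{th:area} has rate $\delta L^2/B$ on every range $B\in[L,B_1]$, then $\delta\le8/\log(B_1/L)$, whatever its dimension.
\end{corollary}

\begin{pf}
Integrate $\chi(\nu)\ge\delta L^2/|\nu|$ over $L\le|\nu|\le B_1$.
\end{pf}

It remains to compare \eqref{CL} with the limit.

\begin{proposition}\label{pr:CL}
Let $n$ be a unit eigenvector of $F^TF$, and put $\kappa=k_I\|F\hat n\|^2/2$. If the observer \eqref{CL} has gain at most $L$ and rate $a$ on the range $B$, then
\[
a<k_P\kappa/B^2\le L^3/B^2.
\]
\end{proposition}

\begin{pf}
Along the spin $\nu$ about $n$ with $R_0=I$, the errors $E=A-\bar A$ and $e=b-\bar b$ satisfy
\[
\dot E=-A\hat e-k_PE,\qquad \dot e=k_I\Skew(A^TE)^\vee.
\]
The symmetric matrix $S=A^TA$ has $n$ as an eigenvector, so $\Skew(S\hat n^2)=0$ and $k_I\Skew(S\hat n)=\kappa\hat n$. Hence $E=A(x\hat n+y\hat n^2)$ and $e=\beta n$ solve the error equations whenever
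\[
\dot x=-k_Px-\nu y-\beta,\quad \dot y=\nu x-k_Py,\quad \dot\beta=\kappa x.
\]
The characteristic polynomial of this system is
\[
\lambda((\lambda+k_P)^2+\nu^2)+\kappa(\lambda+k_P).
\]
For $\nu=B$ it changes sign on $[-k_P,0]$, so it has a root $-a_0\in(-k_P,0)$, and this root satisfies $a_0B^2<k_P\kappa$. The corresponding eigenvector has $\beta\ne0$, because the $(x,y)$ block has no real eigenvalue. Thus $a\le a_0$. For $\nu=0$, the three roots are eigenvalues of $M(F,0)$ and their product is $-k_P\kappa$. Hence $k_P\kappa\le L^3$.
\end{pf}

\begin{remark}
For fixed gains, the Lyapunov argument of \cite{ChLe18}, with its cross-term weight set to half the permitted maximum, gives \eqref{CL} a rate of order $B^{-2}$. So the exponent $2$ in Theorem \ref{th:area} cannot be increased.
\end{remark}

\section{NUMERICAL EXAMPLES}

The numbers below are evaluations of the proved bounds; no simulation or experiment is reported.

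We first compare \eqref{CL} and \eqref{new} at the same $k_P$ and $k_I$. Let $F=I$, $k_P=0.02\,\mathrm{s}^{-1}$ and $k_I=10^{-4}\,\mathrm{s}^{-2}$. For a body at rest with zero bias, the bias errors of both observers obey the same critically damped equation $\ddot e+k_P\dot e+k_Ie=0$. Now let $B=0.36\,\mathrm{rad/s}$. By Proposition \ref{pr:CL}, the worst-case time constant of \eqref{CL} exceeds $B^2/(k_Pk_I)=64800\,\mathrm s$. By Theorem \ref{th:observer}, that of \eqref{new} with $k_S=5\times10^{-4}\,\mathrm s^{-1}$ is at most $(B+2k_P)/k_I=4000\,\mathrm s$, for every motion.

We next compare them at the same gain, with $B=1000L$. The worst-case time constant of \eqref{CL} is at least $10^6/L$ for every $F$ and every tuning. The observer \eqref{new} achieves $1006/L$, and no linear observer achieves less than $980/L$.

\section{CONCLUSION}

Embedding $\SO$ in Euclidean space allows globally convergent linear observers, but the periodic rotations of the group still limit their speed. When the bias and the angular velocity range up to $B$, the best rate at gain $L$ is asymptotic to $L^2/B$ as $B/L\to\infty$, and a matrix-valued bias estimate with a leaking symmetric part attains this asymptotic value. Our results concern decay exponents under exact measurements; they do not optimize overshoot or sensitivity to noise. We have not determined the best constant in the integral bound of Theorem \ref{th:area}, or the best rate when the angular velocity is known to be much smaller than the bias.

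\appendix
\section{Mathematical preliminaries}

Vectors in $\mathbb R^3$ carry the Euclidean norm, and $3\times3$ matrices carry the Frobenius norm. The hat map is defined by $\hat xy=x\times y$, and $\vee$ is its inverse. We write $\Sym(X)=(X+X^T)/2$ and $\Skew(X)=(X-X^T)/2$, where the transpose involves no complex conjugation. Complex square roots are principal values.

On the half plane $\re\zeta>0$, the function $\arctan\zeta$ is holomorphic, and its real part is
\[
\psi(\zeta)=\tfrac12\arg(1-|\zeta|^2+2i\re\zeta)\in(0,\pi/2).
\]
In particular, $\psi(\zeta)<\pi/4$ if and only if $|\zeta|<1$.

The following facts are classical. Statement 1 is Vesentini's theorem, applied to a companion matrix and to its exponential. Statement 2 is the Phragm\'en--Lindel\"of principle, and statement 3 is harmonic majorization in a half disc; see \cite{Ra95}. Statement 4 is the maximum principle on analytic sets; see \cite{Chi89}.

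\begin{lemma}\label{lem:prelim}
1. Let $w_1,\dots,w_d$ be the roots of a monic polynomial whose coefficients are holomorphic on a plane domain. Then $\max_j\re w_j$ is continuous and subharmonic. So is $\log\max_j|w_j|$, provided that no root vanishes.

2. Let $u$ be subharmonic on a plane domain $D$ and continuous on its closure, with $u\le C$ on $\partial D$. Suppose either that $D$ is a quadrant and $u(\epsilon)\le C'(1+|\epsilon|)$, or that $D$ lies in a half plane and $u$ is bounded above. Then $u\le C$ on $D$.

3. Let $u$ be continuous and subharmonic on $|\epsilon|<\rho$, with $|u|\le L$. Then, for nonreal $\epsilon$ in this disc,
\[
u(\epsilon)\le L\,\omega(\epsilon)+\frac{|\im\epsilon|}{\pi}\int_{-\rho}^{\rho}k(\epsilon,x)u(x)\,dx,
\]
where
\[
k(\epsilon,x)=\frac1{|x-\epsilon|^2}-\frac{\rho^2}{|\rho^2-x\epsilon|^2}>0
\]
and $\omega(\epsilon)$ is the harmonic measure of the semicircle in the half disc containing $\epsilon$. As $\epsilon\to0$, $\omega(\epsilon)=(4+o(1))|\im\epsilon|/(\pi\rho)$.

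4. Let $\mathcal C\subset\mathbb C^2$ be the zero set of an entire function. If the real part of a function holomorphic near a point of $\mathcal C$ has a local maximum on $\mathcal C$ at that point, then it is constant on $\mathcal C$ near the point. No nonempty subset of $\mathcal C$ is both compact and open in $\mathcal C$.
\end{lemma}

\end{document}
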